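\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\x}{\vt{x}}
\newcommand{\y}{\vt{y}}
\newcommand{\z}{\vt{z}}
\newcommand{\w}{\vt{w}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ed}{d_E}

\title{The Largest Entropy Distance of Long Binary Linear Encoders,
with Sharper Bounds for Larger Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest entropy distance $E_q(k,n)$ of a full-rank linear encoder
from $\F_q^k$ to $\F_q^n$ was determined by Yang to within
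$\log_q(k^2n)+O(1)$. It is shown that his upper bound is exact over the
binary field: $E_2(k,n)=\log_2\binom{n}{\lfloor n/2\rfloor}$ for all but
finitely many pairs $(k,n)$. For fixed $q\ge3$, the gap is reduced to
$\frac12\log_q\min\{k,n\}+O(1)$, with an extra term $\log_q\ln n$ when
$n<k<1.1n$. For fixed $q\ge3$ and large $n$, Yang's upper bound is also
shown to be attained when $3\le k\le c\,n^{1/4}/\ln n$, where $c>0$
depends on $q$. It is too large by $\log_qn+O(1)$ when $k=n+1$, where the
exact value is found as well.
\end{abstract}

\section{Introduction}

Minimum distance, the usual measure of a linear code, does not depend on
which message is sent to which codeword. For a nonuniform source this
assignment matters. In lossless joint source-channel coding one wants
inputs of low entropy to produce outputs of high entropy
\cite{YCQ,YHCZQ}. Yang \cite{Yang} expressed this requirement by a single
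number, the entropy distance of the encoder.

Let $\wt$ denote Hamming weight, and put
\[
N_m(i):=\binom mi(q-1)^i,\qquad M_m:=\max_iN_m(i),\qquad
N(\x):=N_m(\wt(\x))\quad(\x\in\F_q^m).
\]
Thus $N(\x)$ is the size of the sphere about $\vt0$ that passes through
$\x$. The \emph{entropy distance} of a linear code is the minimum of
$\log_qN(\x)$ over its nonzero words. That of a linear encoder
$f:\F_q^k\to\F_q^n$ is
\[
\ed(f):=\min_{\x\ne\vt0}\log_q\bigl[N(\x)N(f(\x))\bigr].
\]
Let $E_q(k,n)$ be the maximum of $\ed(f)$ over all $f$ of rank
$\min\{k,n\}$. Testing the all-one input or a unit vector gives the upper
bound \cite[Theorem~4.2]{Yang}
\begin{equation}\label{eq:ub}
E_q(k,n)\le\log_q(\kappa M_n),\qquad
\kappa:=\begin{cases}1&\text{if }q=2,\\(q-1)k&\text{if }q\ge3.\end{cases}
\end{equation}
Yang also proved a lower bound of Gilbert type
\cite[Theorem~4.3]{Yang}, and showed that the two bounds differ by at most
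$\log_q(k^2n)+O(1)$. We know of no later improvement of either bound.

More is known for Hamming distance. At fixed relative distance, the
Gilbert--Varshamov bound was improved by a factor of order $n$ by Jiang
and Vardy \cite{JV} for nonlinear binary codes, and by Gaborit and
Z\'emor \cite{GZ} for certain binary linear codes of rate $1/2$. For linear
codes of any rate, Hao, Huang, Livshyts, and Tikhomirov \cite{HHLT}
gained a factor of order $\sqrt n$. Recently Yuan and Zhu \cite{YZ} and
Saglam \cite{Saglam} gained a factor of order $n$. They let a random code
contain $O(n)$ light words, show that these are linearly independent up
to scalar multiples, and remove them all with one parity check.

We borrow this last idea. The theorems of \cite{YZ,Saglam} do not apply to
encoders, however. The set to be avoided is not a ball: its mass is spread
over many scales, down to inputs of weight one. In addition, the subspace
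must be the graph of a full-rank map, and equality in \eqref{eq:ub} forces
some outputs to have exactly the right weight.

The main result of this paper is that
\[
E_2(k,n)=\log_2\binom{n}{\lfloor n/2\rfloor}
\qquad\text{for all but finitely many pairs }(k,n),
\]
with no condition on the rate (Theorem~\ref{th:binary}). For fixed
$q\ge3$ we improve both of Yang's bounds and leave a gap of at most
$\frac12\log_q\min\{k,n\}+O(1)$, plus $\log_q\ln n$ if $n<k<1.1n$
(Theorem~\ref{th:qary}). We do not close this gap in general. For large
$n$ we do find the exact value when $3\le k\le c\,n^{1/4}/\ln n$ and when
$k=n+1$ (Theorems~\ref{th:low} and~\ref{th:kernel}).

Section~\ref{sec:def} explains where the Gilbert argument stops and states
the counting estimates that take us further. Section~\ref{sec:low} treats
low rates by a separate construction with biased columns.
Section~\ref{sec:all} treats the remaining rates and proves the main
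theorems, and Section~\ref{sec:con} lists what is left open.

Throughout, $q$ is fixed. The letters $c$ and $C$ denote positive constants
that depend only on $q$ and may change from line to line. ``Large'' means
larger than such a constant, and $o(1)$ refers to $n\to\infty$, uniformly
in the other parameters. We put $\theta:=1-1/q$ and fix a maximizer $w_m$
of $N_m$. Then $|w_m-\theta m|\le1$, and $M_m\sqrt m/q^m$ has a positive
limit by Stirling's formula.

In any $\F_q^m$, let $Z:=\{\x:N(\x)=1\}$. This is the subspace
$\{\vt0,\vt1\}$ if $q=2$ and $\{\vt0\}$ otherwise. The \emph{reduced
weight} of $\x$ is $|\x|:=\min_{\z\in Z}\wt(\x+\z)$. At most two spheres
share a reduced weight. From $\binom mi\ge(m/i)^i$ and
$\binom mi=\frac mi\binom{m-1}{i-1}$ we obtain
\begin{equation}\label{eq:N}
N(\x)\ge\max\{2^i,\;m2^{i-1}/i\}\quad\text{if }|\x|=i\ge1,
\qquad\text{and hence}\quad\sum_{\x\notin Z}N(\x)^{-2}\le\frac Cm.
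\end{equation}

\section{Motivation and Definitions}\label{sec:def}

Suppose that we aim at entropy distance $\log_qT$, where $T=\Lambda M_n$
and $0<\Lambda\le k$. The set of \emph{bad pairs} is
\[
B:=\{(\x,\y)\in\F_q^k\times\F_q^n:\ \x\notin Z,\ N(\x)N(\y)<T\}.
\]
We call $\x$ the input and $\y$ the output of a pair. Put
\[
p(\x):=q^{-n}|\{\y:(\x,\y)\in B\}|,\qquad
\nu(\y):=q^{-n}|\{\x:(\x,\y)\in B\}|,\qquad\lambda:=q^{-n}|B|.
\]
Both $p$ and $\nu$ depend only on the weight and have total mass
$\lambda$. This is the expected number of bad pairs on the graph of a
uniformly random encoder.

\begin{proposition}\label{pr:mass}
There is a constant $C_0\ge1$ such that $|\x|\le C_0n$ for every bad pair
$(\x,\y)$. Moreover,
\[
p(\x)\le\frac{C\Lambda}{N(\x)},\qquad
\nu(\y)\le\frac{C\Lambda\sqrt{k/n}}{N(\y)},\qquad
\lambda\le C\Lambda\sqrt{\min\{k,n\}}.
\]
\end{proposition}

Yang's lower bound gives $E_q(k,n)\ge\log_qT$ when fewer than
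$(q-1)(q^n-q^{\min\{k,n\}-1})$ pairs with $\x\ne\vt0$ (and $\y\ne\vt0$ if
$k\le n$) satisfy $N(\x)N(\y)<T$. The binary all-one input accounts for at
most $C\Lambda q^n$ such pairs, by Lemma~\ref{le:tail}.
Proposition~\ref{pr:mass} therefore permits $\Lambda$ of order
$\min\{k,n\}^{-1/2}$, so a part of the gap in \cite{Yang} comes only from
the way the bound was evaluated. The following example shows that the
criterion itself can go no further in general.

\begin{example}\label{ex:square}
Let $k=n$ be large and $1/n\le\Lambda\le n$. For $0.1n\le i\le0.2n$, let
$j\le w_n$ be the largest integer with $N_n(i)N_n(j)<T$. Then
$cn\le j<w_n$, so $N_n(j+1)\le CN_n(j)$ and $N_n(i)N_n(j)\ge cT$. These
weights alone give $c\Lambda\sqrt n\,q^n$ bad pairs. Hence Yang's lower
bound equals $n-\log_qn+O(1)$. Up to a bounded term, it lies below
\eqref{eq:ub} by $\frac12\log_2n$ if $q=2$ and by $\frac32\log_qn$ if
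$q\ge3$.
\end{example}

We therefore have to allow many bad pairs and control the linear relations
among them. We shall solve each relation for its member of least $N$. This
leads to the following definition.

\begin{definition}
Let $0<s\le m$, and let $W\supseteq Z$ be a subspace of $\F_q^m$. It is
\emph{$s$-spread} if $\sum_{\w\in W\setminus Z}1/N(\w)\le q^{s/2-m}$. A
tuple $(\x_1,\dots,\x_r)$ with $r\ge2$ is \emph{$(W,s)$-closing} if it is
linearly independent modulo $Z$ and, for some $\w\in W$,
\[
N(\x_1+\dots+\x_r+\w)\le\min\{q^{m-s},N(\x_1),\dots,N(\x_r)\}.
\]
\end{definition}

\begin{proposition}\label{pr:closing}
There is a constant $\delta_0>0$ with the following property. Let $m$ be
large, let $\ln^2m\le s\le m$, and let $W\subseteq\F_q^m$ be $s$-spread.
Let $\mu:\F_q^m\to[0,\infty)$ depend only on the weight and vanish on $Z$.
If $\sum_\x\mu(\x)\le\delta_0s$, and $\mu(\x)\le a/N(\x)$ for all $\x$ with
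$a\le\delta_0m$, then
\[
\sum_{r\ge2}\frac1{r!}\sum_{(W,s)\text{-closing}}
\mu(\x_1)\cdots\mu(\x_r)\le\frac{Ca^2}m+e^{-cs}.
\]
\end{proposition}

Note that $\mu$ may live on any mixture of weights, and that $s$ may be
much smaller than $m$. Both propositions are proved in
Appendix~\ref{app:proofs}.

\section{Entropy Distance at Low Rates}\label{sec:low}

When $k$ is small, there are many more columns than bad inputs. We can then
correct those inputs by slightly biasing some of the columns.

\begin{proposition}\label{pr:bias}
There is a constant $c_0>0$ such that the following holds for large $n$.
Let $\vt u_1,\dots,\vt u_r\in\F_q^k$ be linearly independent, where
$r\ge0$. Let $P$ contain one nonzero vector from each one-dimensional
subspace other than the $\langle\vt u_j\rangle$. Suppose that $H\ge1/4$ and
$h:P\to[1/4,H]$ satisfy
\begin{equation}\label{eq:bias}
r+\sum_{\x\in P}\frac{e^{-h(\x)}}{h(\x)}\le\frac{c_0\sqrt n}{H\ln n}.
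\end{equation}
Then some linear $f:\F_q^k\to\F_q^n$ has $N(f(\vt u_j))=M_n$ for all $j$
and $N(f(\x))\ge e^{-h(\x)}M_n$ for all $\x\in P$.
\end{proposition}

\begin{proof}
If $H>n/\ln^2n$, then $r=0$. By Lemma~\ref{le:tail}, a uniformly random $f$
fails with probability at most
$C\sum_Pe^{-h}/\sqrt h\le Cc_0\sqrt{n/H}/\ln n\le Cc_0<1$.

Now let $H\le n/\ln^2n$. For $\x\in P$, let $\Delta_\x$ be the depth
function of Lemma~\ref{le:tail} for $h=h(\x)$. We need
$\Delta_\x(\wt(f(\x)))\ge0$. With $c_1$ from that lemma, put
\[
\sigma_\x:=c_1\sqrt{n/h(\x)},\quad\sigma:=c_1\sqrt{n/H},\quad
L:=\Bigl\lfloor\frac{\sigma^2}{20q^2\ln n}\Bigr\rfloor,\quad
L':=\Bigl\lfloor\frac\sigma2\Bigr\rfloor.
\]
Then $\sigma_\x\ge\sigma\ge c_1\ln n$, and $L,L'$ are large but $o(n)$. We
choose the generator matrix in three blocks $\vt G_1,\vt G_2,\vt G_3$,
with $n-L-L'$, $L$, and $L'$ columns.

\emph{First block.} Let $\vt G_1$ be uniformly random, and put
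$R_\x:=\wt(\x\vt G_1)+\theta(L+L')$. Adding an independent centered
binomial variable turns $R_\x$ into the weight $\omega$ of a uniform vector
of $\F_q^n$. A binomial median is within $1$ of the mean \cite{KB}, so
$\Pr\{\Delta_\x(R_\x)\le u\}\le2\Pr\{\Delta_\x(\omega)\le u+1\}$ for every
$u$. Summing the bounds of Lemma~\ref{le:tail} gives
\begin{equation}\label{eq:depth}
\Pr\{\Delta_\x(R_\x)\le t\sigma_\x\}\le\frac{Ce^{-h(\x)}}{\sqrt{h(\x)}}
\times\begin{cases}e^{Ct}&\text{if }t\ge0,\\e^{-c|t|}&\text{if }t<0.
\end{cases}
\end{equation}
For $\x\in P$, define $d_\x$ so that $R_\x+d_\x$ is the point nearest to
$R_\x$ in the nonempty interval $\{\Delta_\x\ge\sigma_\x\}$. Then
\[
|d_\x|=\max\{0,\sigma_\x-\Delta_\x(R_\x)\},\qquad
D_\x:=\Delta_\x(R_\x+d_\x)=\max\{\sigma_\x,\Delta_\x(R_\x)\}.
\]
Integrating \eqref{eq:depth} over $t\le1$ gives
$\Ex|d_\x|\le C\sqrt n\,e^{-h(\x)}/h(\x)$. For $\x=\vt u_j$ put
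$d_\x:=w_n-R_\x$, so that $\Ex|d_\x|\le C\sqrt n$. Let
$P':=P\cup\{\vt u_1,\dots,\vt u_r\}$. If $c_0$ is small, then
\eqref{eq:bias} and Markov's inequality show that the event
$\Omega:=\{\sum_{P'}|d_\x|\le L/q\}$ has probability at least $1/2$.

\emph{Second block.} For $\x\in P'$ let
$\chi_\x(\vt c):=1\{\x\cdot\vt c\ne0\}-\theta$. For uniform
$\vt c\in\F_q^k$ these functions are pairwise independent, with mean $0$,
variance $\theta/q$, and absolute value at most $\theta$. On $\Omega$,
\[
1+\frac q{\theta L}\sum_{\x\in P'}d_\x\chi_\x(\vt c)
\]
is therefore a probability density with respect to the uniform measure,
and under it $\chi_\x$ has mean $d_\x/L$. Draw the columns of $\vt G_2$
independently from this density, and write
$\wt(\x\vt G_2)=\theta L+d_\x+\xi_\x$. Given $\vt G_1$, Hoeffding's
inequality \cite{Hoeffding} says that
$\Pr\{|\xi_\x|\ge u\}\le2e^{-2u^2/L}$. We require
\begin{equation}\label{eq:xi}
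|\xi_{\vt u_j}|\le L'/q\quad(1\le j\le r),\qquad
|\xi_\x|\le D_\x/2\quad(\x\in P).
\end{equation}
Each condition of the first kind fails with probability at most $2n^{-4}$.
For the second kind, split according to the integer
$t=\lfloor D_\x/\sigma_\x\rfloor\ge1$. By \eqref{eq:depth}, the probability
that $\Omega$ holds and the condition fails is at most
\[
Ce^{-h(\x)}\sum_{t\ge1}e^{Ct}e^{-t^2\sigma^2/(2L)}\le Ce^{-h(\x)}n^{-4}.
\]
Since $r+\sum_Pe^{-h}\le C\sqrt n$, some outcome satisfies both $\Omega$
and \eqref{eq:xi}.

\emph{Third block.} The integer
$w_n-\wt(\vt u_j\vt G_1)-\wt(\vt u_j\vt G_2)=\theta L'-\xi_{\vt u_j}$ lies
in $[0,L']$. As the $\vt u_j$ are independent, we can choose $\vt G_3$ so
that each $\vt u_j\vt G_3$ has this weight. Then $\wt(f(\vt u_j))=w_n$. For
$\x\in P$, the weight of $f(\x)$ differs from $R_\x+d_\x$ by at most
$|\xi_\x|+L'\le D_\x$, so its depth is nonnegative.
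\end{proof}

\begin{theorem}\label{th:low}
There is a constant $c>0$ such that $E_q(k,n)=\log_q(\kappa M_n)$ whenever
$n$ is large, $1\le k\le c\,n^{1/4}/\ln n$, and $(q,k)\ne(3,2)$.
\end{theorem}

\begin{proof}
Let the $\vt u_j$ be the single vector $\vt1$ if $q=2$, and the unit
vectors otherwise. Put $h(\x):=\ln(N(\x)/\kappa)$ and $H:=k\ln q$. If
$q=2$, then $h(\x)\ge|\x|\ln2$. If $q\ge3$ and $\wt(\x)=i$, then
$e^{h(\x)}=\frac1i\binom{k-1}{i-1}(q-1)^{i-1}$. This is at least $3/2$ for
$i=2$, because $(q,k)\ne(3,2)$, and at least $2^{i-1}/i\ge4/3$ for $i\ge3$.
In all cases $h(\x)\ge\max\{1/4,c|\x|\}$ on $P$. The left side of
\eqref{eq:bias} is thus at most $k+C\kappa\sum_{i\le k}1/i\le Ck\ln(2k)$,
and \eqref{eq:bias} holds. The resulting encoder attains \eqref{eq:ub}. It
is injective because $N(f(\x))\ge q^{-k}M_n>1$ for $\x\ne\vt0$.
\end{proof}

\begin{example}
The exception is necessary. Every nonzero $\x\in\F_3^2$ has
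$N(\x)=4=\kappa$. For $n=3j$, equality in \eqref{eq:ub} therefore forces
all four lines of $\F_3^2$ to have output weight $2j$. Each nonzero column
contributes $3$ to the sum of these four weights, so $3\mid j$. Hence
\eqref{eq:ub} is strict for $E_3(2,n)$ when $n\equiv3,6\pmod9$.
\end{example}

The same proposition supplies the codes that will serve as kernels when
$k$ is a little larger than $n$.

\begin{corollary}\label{co:seed}
There is a constant $c_2>0$ such that the following holds for large $n$
and $n<k\le1.1n$. Put
$T_0:=\min\{e^{-1/4}M_k,\;c_2\sqrt n\,M_n/\ln n\}$. Then $T_0\ge M_n$, and
some $[k,k-n+1]$ linear code has entropy distance at least $\log_qT_0$.
\end{corollary}

\begin{proof}
The first claim holds because $M_k\ge M_{n+1}$ and $M_{n+1}/M_n\to q$. For
the second, apply Proposition~\ref{pr:bias} to maps
$\F_q^{k-n+1}\to\F_q^k$, with $r=0$ and $h\equiv H:=\ln(M_k/T_0)$. The left
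side of \eqref{eq:bias} is at most
$q^{k-n+1}T_0/(M_kH)\le Cc_2\sqrt n/(H\ln n)$, which suffices for small
$c_2$. The map is injective since $T_0>1$, and we take its image.
\end{proof}

\section{Entropy Distance at Arbitrary Rates}\label{sec:all}

Up to the end of the proof of Proposition~\ref{pr:sur}, $n$ is large and
$k\ge n^{1/5}$. The constant $\delta>0$ is small and is chosen last; the
constants $C$ in these proofs do not depend on it.

Some inputs leave no room for random choice, so we set them aside in a
subspace and work in the quotient. For $q=2$, let $W_m\subseteq\F_2^m$ be
spanned by $\vt1$ and a vector of weight $\lfloor m/2\rfloor$. For $q\ge3$,
let $W_m:=\{\vt0\}$. In both cases $N=M_m$ on $W_m\setminus Z$. Put
$Y_0:=W_n$, and let $X_0\supseteq Z$ be a subspace of $\F_q^k$. Bars denote
images in $\bar X:=\F_q^k/X_0$ and $\bar Y:=\F_q^n/Y_0$. A linear map
$\bar f:\bar X\to\bar Y$ \emph{avoids} a set of pairs if
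$\bar f(\bar\x)\ne\bar\y$ for each pair $(\x,\y)$ of the set with
$\x\notin X_0$.

Choose $\vt v\in\F_q^n$ uniformly. In the \emph{square case}
$\dim\bar X=\dim\bar Y$, choose $\z\in\F_q^k$ uniformly and independently;
otherwise let $\z:=\vt0$. Put $X_1:=X_0+\langle\z\rangle$ and
$Y_1:=Y_0+\langle\vt v\rangle$. Then choose a uniformly random linear map
$g:\F_q^k/X_1\to\F_q^n/Y_1$, and let
\[
S:=\{(\x,\y)\in B:\ \x\notin X_1,\ g(\x+X_1)=\y+Y_1\}.
\]
This set is closed under nonzero scalars. Given $\z$ and $\vt v$, any $r$
bad pairs whose inputs are independent modulo $X_1$ all lie in $S$ with
probability
\begin{equation}\label{eq:indep}
(|Y_1|q^{-n})^r\le(4q^{1-n})^r.
\end{equation}

A \emph{twin} consists of two elements of $S$ whose difference lies in
$(X_1\times Y_1)\setminus(X_0\times Y_0)$. The difference has the form
\begin{equation}\label{eq:twin}
(\w_1+\alpha\z,\ \w_2+\beta\vt v),\qquad
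\w_1\in X_0,\quad\w_2\in Y_0,\quad(\alpha,\beta)\ne(0,0),
\end{equation}
where we take $\alpha=0$ outside the square case.

A \emph{circuit} consists of at least three elements of $S$ whose inputs
are minimally dependent modulo $X_1$. If we drop any member of a circuit,
the others can be rescaled so that their inputs, which are independent
modulo $X_1$, sum to the dropped input modulo $X_1$. Call a subset of $S$
\emph{$s$-closing} if its inputs are independent modulo $X_1$ and
$(X_1,s)$-closing. A circuit that has an input with $N(\x)\le q^{k-s}$
yields an $s$-closing subset: drop the member with least $N(\x)$ and
rescale.

The next lemma is the step adapted from \cite{YZ,Saglam}. Their extra
parity check becomes a correction of rank one.

\begin{lemma}\label{le:fix}
Suppose that $\vt v\notin Y_0$, that $\z\notin X_0$ in the square case, and
that $S$ contains no twin and no circuit. Then some linear
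$\bar f:\bar X\to\bar Y$ induces $g$ and avoids $S$. In the square case we
may require $\bar f(\bar\z)=\bar{\vt v}$. Otherwise, if $\dim\ker g>|S|$,
we may require that $\bar{\vt v}$ lie in the image of $\bar f$.
\end{lemma}

\begin{proof}
Let $D\subseteq S$ be maximal with inputs pairwise nonproportional modulo
$X_1$. These inputs are independent modulo $X_1$, since there is no
circuit. Every element of $S$ is congruent to a nonzero multiple of an
element of $D$ modulo $X_1\times Y_1$. As there is no twin, the congruence
holds modulo $X_0\times Y_0$. So it suffices to avoid $D$.

Let $f_0:\bar X\to\bar Y$ be a linear map inducing $g$, with
$f_0(\bar\z)=\bar{\vt v}$ in the square case. Put
$\bar f(\bar\x):=f_0(\bar\x)+\ell(\x)\bar{\vt v}$, where $\ell$ is a linear
functional that vanishes on $X_1$. Each $(\x,\y)\in D$ forbids exactly one
value of $\ell(\x)$, and by independence we can miss all these values. If
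$\dim\ker g>|S|$, some $\x'+X_1\in\ker g$ lies outside the span of the
inputs of $D$. Then $f_0(\bar\x')\in\langle\bar{\vt v}\rangle$, and we may
also choose $\ell(\x')$ so that $\bar f(\bar\x')=\bar{\vt v}$.
\end{proof}

\begin{lemma}\label{le:count}
Let $k/20\le s\le k$ and $\Lambda\sqrt{\min\{k,n\}}\le\delta k$, and let
$X_0$ be $s$-spread. Then the expected number of twins with $\alpha=0$ is
at most $C\Lambda^2/k+o(1)$. Given any $\z,\vt v$ for which $X_1$ is
$s$-spread, the same bound holds for the expected number of $s$-closing
subsets.
\end{lemma}

\begin{proof}
If $\alpha=0$, then $\w_2+\beta\vt v$ is uniform. By \eqref{eq:indep}, the
first expectation is at most
$C\sum_{\w\in X_0}\sum_\x p(\x)p(\x+\w)$. For $\w\in Z$ the inner sum is
$\sum_\x p(\x)^2\le C\Lambda^2/k$, by Proposition~\ref{pr:mass} and
\eqref{eq:N}. In general the inner sum depends only on $\wt(\w)$, and its
total over $\w\in\F_q^k$ is $\lambda^2$, so it is at most
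$\lambda^2/N(\w)$. Thus $X_0\setminus Z$ contributes at most
$C\lambda^2q^{-k/2}=o(1)$. The second claim follows from \eqref{eq:indep}
and Proposition~\ref{pr:closing}, with $\mu=4qp$, $a=C\Lambda$, and total
mass $4q\lambda\le C\delta k$.
\end{proof}

We first construct injective maps. A circuit will be detected on the input
side if one of its inputs is atypical, and on the output side otherwise.

\begin{proposition}\label{pr:inj}
Let $1\le\Lambda\le\delta\sqrt k$. Suppose that $\dim X_0\le k/10$, that
$N\ge q^{0.9k}$ on $X_0\setminus Z$, and that $\dim\bar X\le\dim\bar Y$.
Then some injective linear $\bar f:\bar X\to\bar Y$ avoids $B$.
\end{proposition}

\begin{proof}
Note that $k\le10n/9$. A uniform $\w\in\F_q^m$ has
$\Ex[1/N(\w)]=(m+1)q^{-m}$. Hence
\[
\Ex\sum_{\w\in X_1\setminus Z}\frac1{N(\w)}\le q^{-0.8k}+Ckq^{-0.9k},
\qquad\Ex\sum_{\w\in Y_1\setminus Z}\frac1{N(\w)}\le Cnq^{-n}.
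\]
So with probability $1-o(1)$, the space $X_1$ is $(k/2)$-spread, $Y_1$ is
$(k/3)$-spread, $\vt v\notin Y_0$, and $\z\notin X_0$ in the square case.
Then $\dim(\F_q^k/X_1)\le\dim(\F_q^n/Y_1)$, and $g$ is injective with
probability at least $\prod_{j\ge1}(1-2^{-j})>0.28$. Let $\Omega$ be the
event that all of this holds, so that $\Pr(\Omega)>1/4$.

\emph{Twins.} Those with $\alpha=0$ are covered by Lemma~\ref{le:count}. If
$\alpha\beta\ne0$, the difference \eqref{eq:twin} is uniform, and the
expected number of such twins is at most $C|X_0|\lambda^2q^{-k}=o(1)$. If
$\alpha\ne0=\beta$, we are in the square case, so $|X_0|\le4q^{k-n}$. On
$\Omega$, no output of $S$ lies in $Y_0$. By the Cauchy--Schwarz
inequality, Proposition~\ref{pr:mass}, and \eqref{eq:N}, the expected
number of such twins with outputs outside $Y_0$ is at most
\[
C|X_0|q^{n-k}\sum_{\w\in Y_0}\sum_{\y\notin Y_0}\nu(\y)\nu(\y+\w)
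\le C\sum_{\y\notin Z}\nu(\y)^2\le\frac{C\Lambda^2}n.
\]

\emph{Circuits.} Those having an input with $N(\x)\le q^{k/2}$ are covered
by Lemma~\ref{le:count} with $s=k/2$. In any other circuit, every output
satisfies $N(\y)<Tq^{-k/2}\le q^{n-k/3}$. On $\Omega$ the map $g$ is
injective, so the outputs satisfy the same linear relations modulo $Y_1$
as the inputs do modulo $X_1$. Drop the member with least $N(\y)$ and
rescale. We obtain a subset of $S$ whose inputs are independent modulo
$X_1$ and whose outputs are $(Y_1,k/3)$-closing. Apply \eqref{eq:indep} and
Proposition~\ref{pr:closing} with $m=n$, $s=k/3$, $a=C\Lambda$, and
$\mu=4q\nu$ outside $Z$. Given $\z,\vt v$ for which $Y_1$ is
$(k/3)$-spread, the expected number of these subsets is at most
$C\Lambda^2/n+o(1)$.

\emph{Inputs in $X_1\setminus X_0$.} In the square case, each pair
\eqref{eq:twin} with $\alpha=\beta\ne0$ is uniform. The probability that
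one of them is bad is at most $C|X_0|\lambda q^{-k}=o(1)$.

These bounds add up to $C\delta^2+o(1)<1/4$. Hence some outcome in $\Omega$
has no twin, no circuit, and no bad pair of the last kind. The map
$\bar f$ of Lemma~\ref{le:fix} then avoids $B$. It is injective because $g$
is injective and, in the square case, $\bar f(\bar\z)=\bar{\vt v}\ne0$.
\end{proof}

At high rates every bad input is atypical. For $q\ge3$ we can then afford
some twins and circuits, which we remove by the usual deletion method.

\begin{proposition}\label{pr:sur}
Let $k\ge1.1n$. If $q=2$, $\Lambda=1$, and $X_0=W_k$, then some surjective
linear $\bar f:\bar X\to\bar Y$ avoids $B$. If $q\ge3$, then
$E_q(k,n)\ge\log_q(ckM_n/\sqrt n)$.
\end{proposition}

\begin{proof}
If $q=2$, put $t:=0$. If $q\ge3$, put $t:=\lfloor k/(2C_0n)\rfloor$ and
$\Lambda:=\delta k/\sqrt n$. Run the construction with input length
$k':=k+t$ and $X_0=W_{k'}$, and let $s:=k'/20$. Here $X_1=X_0$ is
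$s$-spread. Every bad input has $N(\x)<kq^n\le q^{k'-s}$, so every circuit
yields an $s$-closing subset. Consider the following three events.

(i) There are at most $t$ twins and $s$-closing subsets in all. By
Lemma~\ref{le:count}, their expected number is at most
$C\Lambda^2/k+o(1)\le(t+1)/4$. So this event has probability at least
$3/4$.

(ii) $|S|<k/11$. Since $\Ex|S|\le4q\lambda\le C\delta k$, this also has
probability at least $3/4$.

(iii) $\vt v\notin Y_0$, and $g$ remains surjective on the inputs supported
in any set of $k$ coordinates. Take a union bound over these sets and over
the nonzero functionals on $\F_q^n/Y_1$. Surjectivity fails with
probability at most $\binom{k'}tq^{n+2-k}$, which is $o(1)$ because
$t/k'\le1/n$ and $k-n\ge k/11$. So this event has probability $1-o(1)$.

Fix an outcome in all three events. Delete $t$ input coordinates, among
them one from the support of some input of each twin and each $s$-closing
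subset. Restrict $g$ and $S$ to the inputs that vanish on these
coordinates. No twin or circuit is left, and $\dim\ker g\ge k-n>|S|$. The
proof of Lemma~\ref{le:fix} applies verbatim to the restriction and gives a
surjective map that avoids all bad pairs. This settles $q=2$.

For $q\ge3$ we have a surjective $f:\F_q^k\to\F_q^n$ with
$N_{k'}(i)N(f(\x))\ge T$ whenever $\wt(\x)=i\ge1$. We claim that
$N_k(i)N(f(\x))\ge T/e$. This is clear if $t=0$ or $N_k(i)\ge T$. Otherwise
$i\le C_0n\le k/2$ by Proposition~\ref{pr:mass}, and
\[
\frac{N_{k'}(i)}{N_k(i)}=\prod_{j=1}^t\Bigl(1+\frac i{k-i+j}\Bigr)
\le e^{2ti/k}\le e.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:binary}
There is an $n_0$ such that
\[
E_2(k,n)=\log_2\binom n{\lfloor n/2\rfloor}
\]
for all $n\ge n_0$ and $k\ge1$. The equality also holds whenever
$k\ge2^n$, so it fails for at most finitely many pairs $(k,n)$.
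\end{theorem}

\begin{proof}
By \eqref{eq:ub}, we need a full-rank $f$ with $\ed(f)\ge\log_2M_n$. Let
$\vt u\in W_n$ have weight $\lfloor n/2\rfloor$. If $k\ge2^n$, every
$\x\notin Z$ has $N(\x)\ge k\ge M_n$, and any surjective $f$ with
$f(\vt1)=\vt u$ will do.

Let $n$ be large. Theorem~\ref{th:low} covers $k<n^{1/5}$. For larger $k$,
take $\Lambda=1$ and
\[
X_0:=\begin{cases}
Z&\text{if }k<n,\\
Z+K&\text{if }n<k<1.1n,\\
W_k&\text{if }k=n\text{ or }k\ge1.1n,
\end{cases}
\]
where $K$ is the code of Corollary~\ref{co:seed}. Since $\vt1\notin K$, we
have $\dim X_0=k-n+2$ for $n\le k<1.1n$. In every case $N\ge M_n$ on
$X_0\setminus Z$. For $k<1.1n$ we also have $M_n\ge2^{0.9k}$ and
$\dim X_0\le k/10$. Propositions~\ref{pr:inj} and~\ref{pr:sur} therefore
give a map $\bar f$ that avoids $B$. Its rank is $k-1$ if $k<n$, and $n-2$
otherwise.

Choose a linear map $X_0\to Y_0$ that sends $\vt1$ to $\vt u$ and is onto
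if $k\ge n$. Extend it to a linear $f:\F_2^k\to\F_2^n$ that induces
$\bar f$. The rank of $f$ is at least the sum of the two ranks, which is
$\min\{k,n\}$. Finally, $N(\x)N(f(\x))\ge M_n$ holds for $\x\notin X_0$
because $\bar f$ avoids $B$, for $\x\in X_0\setminus Z$ because
$N(\x)\ge M_n$, and for $\x=\vt1$ because $N(\vt u)=M_n$.
\end{proof}

For $q\ge3$ there is a second obstruction. If $k>n$, a nonzero vector of
the kernel shows that $\ed(f)\le\log_qM_k$. Accordingly, put
\[
U_q(k,n):=\begin{cases}
\log_q(\kappa M_n)&\text{if }k\le n,\\
\log_q\min\{\kappa M_n,M_k\}&\text{if }k>n.
\end{cases}
\]

\begin{theorem}\label{th:qary}
Let $q\ge3$. For all $k,n\ge1$,
\[
0\le U_q(k,n)-E_q(k,n)\le\tfrac12\log_q\min\{k,n\}+C+
\begin{cases}\log_q\ln n&\text{if }n<k<1.1n,\\0&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
The first inequality has just been explained. Every nonzero input has
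$N(\x)\ge\kappa$, so the difference is at most $n$, and we may assume that
$n$ is large.

For $k<n^{1/5}$ use Theorem~\ref{th:low} or, if $(q,k)=(3,2)$,
Proposition~\ref{pr:bias} with $r=0$ and $h\equiv H=1/4$. For
$n^{1/5}\le k\le n$ use Proposition~\ref{pr:inj} with $X_0=\{\vt0\}$ and
$\Lambda=\delta\sqrt k$. For $k\ge1.1n$ use Proposition~\ref{pr:sur}.

For $n<k<1.1n$, let $X_0$ be a $(k-n)$-dimensional subcode of the code of
Corollary~\ref{co:seed}. Apply Proposition~\ref{pr:inj} with
$\Lambda=T_0/M_n\in[1,\delta\sqrt k]$. The encoder
$\x\mapsto\bar f(\bar\x)$ is surjective, has kernel $X_0$, and has entropy
distance at least $\log_qT_0$. It remains to note that
$\min\{\kappa M_n,M_k\}\le CT_0\sqrt n\ln n$.
\end{proof}

For instance, $E_q(n,n)\ge n-O(1)$ when $q\ge3$, against
$n-\log_qn+O(1)$ in Example~\ref{ex:square}. Just above $k=n$, the kernel
is the only obstruction.

\begin{theorem}\label{th:kernel}
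Let $q\ge3$. There is a constant $C_1$ such that, for large $n$ and
$n<k\le n+\frac12\log_qn-C_1$, the value $E_q(k,n)$ equals the largest
entropy distance of a $[k,k-n]$ linear code. In particular, for large $n$,
\[
E_q(n+1,n)=\log_qM_{n+1},
\]
which is smaller than the bound \eqref{eq:ub} by $\log_qn+O(1)$.
\end{theorem}

\begin{proof}
The entropy distance of an encoder is at most that of its kernel.
Conversely, let $X_0$ be an optimal $[k,k-n]$ code, of entropy distance
$\log_qT$. By Corollary~\ref{co:seed}, for large $C_1$,
\[
M_n\le T\le M_k\le Cq^{k-n}M_n\le\delta\sqrt k\,M_n.
\]
So Proposition~\ref{pr:inj} gives a surjective encoder with kernel $X_0$
and entropy distance at least $\log_qT$. For $k=n+1$, a vector of weight
$w_{n+1}$ spans an optimal code.
\end{proof}

\section{Conclusion}\label{sec:con}

The largest entropy distance of a full-rank binary linear encoder is now
known for all but finitely many pairs of dimensions
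(Theorem~\ref{th:binary}). Over larger fields we narrowed the gap between
the bounds (Theorem~\ref{th:qary}). For large $n$ we also found exact
values at low rates and at $k=n+1$ (Theorems~\ref{th:low}
and~\ref{th:kernel}).

Two questions remain. We did not compute $n_0$, and we do not know whether
the binary formula has any exception at all. For $q\ge3$, we do not know
where $E_q(n,n)$ lies between $n-O(1)$ and $n+\frac12\log_qn+O(1)$. A
correction of rank one has only $k$ free parameters, whereas at the upper
end a random encoder has on average about $k^{3/2}$ bad inputs.

\appendix

\section{Lemmas}

\begin{lemma}\label{le:tail}
Let $h\ge1/4$. Let $a$ and $b$ be the least and the greatest $j$ with
$N_n(j)\ge e^{-h}M_n$, and define the \emph{depth}
$\Delta(u):=\min\{u-a,b-u\}$ for real $u$. Let $\omega$ be the weight of a
uniform vector of $\F_q^n$.
\begin{enumerate}
\item[(1)] For $j\notin[a,b]$, we have
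$\Pr\{\omega=j\}\le Cn^{-1/2}\exp(-h-c|\Delta(j)|\sqrt{h/n})$. Moreover,
$\Pr\{\omega\notin[a,b]\}\le Ce^{-h}/\sqrt h$, and for every $t>0$,
\begin{equation}\label{eq:level}
|\{\y\in\F_q^n:N(\y)<t\}|\le
\frac{Ct\sqrt n}{\sqrt{\max\{1,\ln(M_n/t)\}}}.
\end{equation}
\item[(2)] If $n$ is large and $h\le n/\ln^2n$, then
$\Delta(w_n)\ge c_1\sqrt{n/h}$ for a constant $c_1>0$, and
$\Pr\{\omega=j\}\le Cn^{-1/2}\exp(-h+C\Delta(j)\sqrt{h/n})$ for
$j\in[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w:=w_n$ and $\phi(j):=\ln(M_n/N_n(j))$. Then
$0=\phi(w)\le\phi\le n\ln q$ and
$\Pr\{\omega=j\}\le Cn^{-1/2}e^{-\phi(j)}$. The second difference of $\phi$
at $j$ is $\ln\frac{(j+1)(n-j+1)}{j(n-j)}$, which lies between $1/n$ and
$1/j+1/(n-j)$. We argue to the right of $w$; the left side is the same.

(1) From $h\ge\phi(b)\ge(b-w)(b-w-1)/(2n)$ we get $b+1-w\le C\sqrt{nh}$. If
$b<n$, then $h<\phi(b+1)\le n\ln q$, and convexity gives
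\[
\phi(j)\ge h\,\frac{j-w}{b+1-w}\ge h+c(j-b-1)\sqrt{h/n}\qquad(j>b).
\]
This proves the pointwise bound, and a geometric series gives the tail
bound. The latter yields \eqref{eq:level} for $t\le e^{-1/4}M_n$. For
larger $t$, \eqref{eq:level} follows from $q^n\le C\sqrt n\,M_n$.

(2) Now $[a-1,b+1]$ lies within $C\sqrt{nh}=o(n)$ of $w$. The second
differences are at most $C/n$ there, so
$0\le\phi(j+1)-\phi(j)\le C(j+1-w)/n$ for $w\le j\le b$. Hence
$h<\phi(b+1)\le C(b+1-w)^2/n$, and $b-w\ge c\sqrt{nh}\ge c_1\sqrt{n/h}$.
Moreover, all increments of $\phi$ on $[a-1,b+1]$ have absolute value at
most $C\sqrt{h/n}$, and $\phi>h$ at both ends. Thus
$\phi(j)\ge h-C(\Delta(j)+1)\sqrt{h/n}$ on $[a,b]$.
\end{proof}

\begin{lemma}\label{le:expand}
For each $\eta>0$ there is $c_\eta>0$ with the following property. Let $\x$
and $\vt u$ be independent and uniform on spheres of $\F_q^m$ about $\vt0$,
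of sizes $N_1$ and at least $q^{\eta m}$, respectively. Then
\[
\Pr\{N(\x+\vt u)\le N_1\}\le(m+1)^3(N_1q^{-m})^{c_\eta}.
\]
\end{lemma}

\begin{proof}
Let $\mathrm T_\rho$ be the operator that multiplies the additive
characters of weight $i$ by $\rho^i$. We use the general hypercontractivity
theorem \cite[Chapter~10]{OD}. For the uniform measure on $\F_q^m$, it
states that $\|\mathrm T_\tau\varphi\|_2\le\|\varphi\|_{b/(b-1)}$ for all
real functions $\varphi$, whenever $b>2$ and
$0\le\tau\le(b-1)^{-1/2}q^{1/b-1/2}$.

Let $j=\wt(\vt u)$. Let $\vt e$ have independent coordinates, each zero
with probability $1-j/m$ and otherwise uniform among the nonzero symbols.
Its most likely weight is $j$, so the law of $\vt u$ is at most $m+1$ times
that of $\vt e$. Averaging over translation by $\vt e$ is $\mathrm T_\rho$
with $\rho=1-j/(\theta m)$. Since $N_m(j)\ge q^{\eta m}$, the ratio $j/m$
is bounded away from $0$, and also from $1$ if $q=2$. So $|\rho|$ is
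bounded away from $1$, and $\tau=\sqrt{|\rho|}$ is admissible for some
$b>2$ that depends only on $q$ and $\eta$.

The set $A:=\{N\le N_1\}$ contains the sphere of $\x$ and has density
$\alpha\le(m+1)N_1q^{-m}$. The probability in question is at most
\[
(m+1)\frac{q^m}{N_1}\langle1_A,\mathrm T_\rho1_A\rangle
\le(m+1)\frac{q^m}{N_1}\|\mathrm T_\tau1_A\|_2^2
\le(m+1)\frac{q^m}{N_1}\,\alpha^{2-2/b}.
\]
Take $c_\eta=1-2/b$.
\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:def}}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:mass}]
Let $|\x|=i\ge1$. By \eqref{eq:N}, $N(\x)/\Lambda\ge2^{i-1}/i$. For a bad
pair, $N(\x)/\Lambda<M_n\le q^n$, which gives $i\le C_0n$. Next,
\eqref{eq:level} with $t=T/N(\x)$ gives
\[
p(\x)\le\frac{C\Lambda}{N(\x)\sqrt{\max\{1,\ln(N(\x)/\Lambda)\}}}
\le\frac{C\Lambda}{N(\x)\sqrt i}.
\]
Summing over the spheres with $i\le\min\{k,C_0n\}$ bounds $\lambda$.
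Finally, \eqref{eq:level} in $\F_q^k$ gives
$\nu(\y)\le Cq^{-n}\sqrt k\,T/N(\y)\le C\Lambda\sqrt{k/n}/N(\y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:closing}]
Define $\gamma$ and $\eta$ by $(2\gamma)^{1/4}=1/(8e)$ and
$q^{3\eta}=2^{\gamma/8}$. Fix $r\ge2$ spheres outside $Z$, not necessarily
distinct, of sizes $N_1,\dots,N_r$, numbered so that $N_1$ is the largest.
Let $\x_1,\dots,\x_r$ be independent and uniform on them. Put
\[
\x_0:=\x_1+\dots+\x_r,\qquad t:=\min\{q^{m-s},N_1,\dots,N_r\}.
\]
We bound the probability that the tuple is closing. Afterwards we sum over
the spheres, each weighted by its $\mu$-mass.

At most $(m+1)u$ vectors have $N\le u$. So if $\vt a$ is uniform on a
sphere of size $Q$, and $\vt b$ is independent of $\vt a$, then
\begin{equation}\label{eq:crude}
\Pr\{N(\vt a+\vt b)\le u\}\le(m+1)u/Q.
\end{equation}
The law of any sum of some of the $\x_l$ is invariant under permuting and
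rescaling the coordinates. Given its weight, such a sum is therefore
uniform on a sphere. For the same reason, the law of $N(\x_0+\w)$ does not
change if $\w$ is replaced by a uniform vector of its sphere. By
\eqref{eq:crude}, all $\w\in W\setminus Z$ together contribute at most
$(m+1)q^{m-s}q^{s/2-m}=(m+1)q^{-s/2}$ to the probability. Shifts by $Z$ do
not change $N$. It remains to consider the event $\mathcal E$ that the
$\x_l$ are independent modulo $Z$ and $N(\x_0)\le t$.

\emph{Case 1: $N_1\ge q^{\eta s}t$.} By \eqref{eq:crude},
$\Pr(\mathcal E)\le(m+1)q^{-\eta s}$.

\emph{Case 2: $q^{3\eta m}\le N_1<q^{\eta s}t$.} Then
$N_2\ge t>q^{2\eta m}$ and $N_1\le q^{m-s/2}$. By \eqref{eq:crude}, the sum
$\vt u=\x_2+\dots+\x_r$ has $N(\vt u)\ge q^{\eta m}$ except with
probability at most $(m+1)q^{-\eta m}$. Conditioning on its weight and
applying Lemma~\ref{le:expand}, we get
\[
\Pr(\mathcal E)\le(m+1)q^{-\eta m}+(m+1)^3q^{-c_\eta s/2}.
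\]

In the remaining cases $t\le N_1<2^{\gamma m/8}$. For $q=2$ we may add
$\vt1$ to any $\x_l$ without changing $\mathcal E$. So we may assume that
$\wt(\x_l)=|\x_l|=:i_l$, and then $1\le i_l\le\gamma m/8$ by \eqref{eq:N}.
Put $I:=\sum_li_l$.

Consider a subfamily of total weight $J\le\gamma m$, and reveal the
positions of its supports one at a time. A \emph{collision} is a position
that has appeared before. Given the past, each step is a collision with
probability at most $J/(m-J)\le2J/m$. Thus the number $\Gamma$ of
collisions satisfies
\begin{equation}\label{eq:coll}
\Pr\{\Gamma\ge u\}\le2^J(2J/m)^u\qquad(u\ge0).
\end{equation}
The sum of the subfamily has weight between $J-2\Gamma$ and $J$.

\emph{Case 3: $I>\gamma m$.} Choose a subfamily with
$\gamma m/2\le J\le\gamma m$. By \eqref{eq:coll} with $u=J/4$, its sum has
weight in $[J/2,J]$ except with probability at most $2^{-J}$. Such a sum
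lies on a sphere of size at least $2^{\gamma m/4}$. So \eqref{eq:crude}
gives $\Pr(\mathcal E)\le2^{-\gamma m/2}+(m+1)2^{-\gamma m/8}$.

Since $\ln^2m\le s\le m$, each bound obtained so far is at most
$e^{-c_3s}$ for a constant $c_3>0$. The total weight of all choices of $r$
and of the spheres is at most
$\sum_r(\delta_0s)^r/r!\le e^{\delta_0s}$. For $\delta_0\le c_3/2$, these
bounds contribute at most $e^{-cs}$ to the sum in the proposition.

\emph{Case 4: $I\le\gamma m$.} Let $i_*:=\min_li_l$, and let $\Gamma$ refer
to the whole family. As $N_m$ is strictly increasing on $[0,\gamma m]$, the
event $\mathcal E$ implies $\wt(\x_0)\le i_*$. Hence
$\Gamma\ge(I-i_*)/2\ge I/4$.

We claim that $\mathcal E$ also implies $\Gamma\ge r-1$. For $i_*\ge2$ this
follows from the same inequality. For $i_*=1$, join two of the $\x_l$ when
their supports meet. The sums over the components of this graph have
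disjoint supports, and they are nonzero by independence. Since
$\wt(\x_0)\le1$, the graph is connected. Now $\Gamma$ equals $I$ minus the
size of the union of the supports, so connectedness gives the claim.

There are at most $2^I$ sequences $(i_l)$ with sum $I$, and each reduced
weight has $\mu$-mass at most $2a$. By \eqref{eq:coll}, Case~4 contributes
at most
\[
\sum_{r\ge2}\ \sum_{r\le I\le\gamma m}\frac{(2a)^r}{r!}\,4^I
\Bigl(\frac{2I}m\Bigr)^{\max\{r-1,\,I/4\}}.
\]
The last factor is at most $(2I/m)^{r-1}(2\gamma)^{I/4-r}$, and
$I^r/r!\le e^I$. For $\delta_0\le\gamma/4$, the sum is therefore at most
\[
m\sum_{r\ge2}\Bigl(\frac{2a}{\gamma m}\Bigr)^r
\sum_{I\ge1}\bigl(4e(2\gamma)^{1/4}\bigr)^I\le\frac{Ca^2}m.\qedhere
\]
\end{proof}

\begin{thebibliography}{11}

\bibitem{YCQ}
S.~Yang, Y.~Chen, and P.~Qiu, ``Linear-codes-based lossless joint
source-channel coding for multiple-access channels,'' \emph{IEEE Trans.
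Inf. Theory}, vol.~55, no.~4, pp.~1468--1486, 2009.

\bibitem{YHCZQ}
S.~Yang, T.~Honold, Y.~Chen, Z.~Zhang, and P.~Qiu, ``Constructing linear
encoders with good spectra,'' arXiv:0909.3131.

\bibitem{Yang}
S.~Yang, ``Entropy distance,'' arXiv:1303.0070, 2013.

\bibitem{JV}
T.~Jiang and A.~Vardy, ``Asymptotic improvement of the Gilbert--Varshamov
bound on the size of binary codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~50, no.~8, pp.~1655--1664, 2004.

\bibitem{GZ}
P.~Gaborit and G.~Z\'emor, ``Asymptotic improvement of the
Gilbert--Varshamov bound for linear codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~54, no.~9, pp.~3865--3872, 2008.

\bibitem{HHLT}
J.~Hao, H.~Huang, G.~V. Livshyts, and K.~Tikhomirov, ``Distribution of the
minimum distance of random linear codes,'' \emph{IEEE Trans. Inf. Theory},
vol.~68, no.~10, pp.~6388--6401, 2022.

\bibitem{YZ}
C.~Yuan and R.~Zhu, ``A $\Theta(n)$-multiplicative improvement of the
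Gilbert--Varshamov bound for linear and quantum codes,'' arXiv:2611.16447,
2026.

\bibitem{Saglam}
M.~Saglam, ``Linear codes exceeding the Gilbert--Varshamov bound,''
arXiv:2612.08065, 2026.

\bibitem{KB}
R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial
distributions,'' \emph{Statistica Neerlandica}, vol.~34, no.~1,
pp.~13--18, 1980.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301,
pp.~13--30, 1963.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University
Press, 2014.

\end{thebibliography}

\end{document}
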